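# Detecting Finite Damping in the Multidimensional Integral Fractional Ornstein–Uhlenbeck Process, with Implications for Animal Movement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multidimensional integral fractional Ornstein–Uhlenbeck (mifOU) process describes a trajectory that has a velocity. As its damping parameters grow, it approaches a multivariate fractional Brownian motion, which has none. We give a necessary and sufficient condition for $n$ irregularly spaced locations to distinguish the two models, in every dimension and for all Hurst parameters. The exact likelihood-ratio test attains this boundary. For one coordinate, damping is detectable below order $n^{1/(4H)}$. For correlated coordinates, the exponent depends on the correlation graph and on its roughest coordinates. We also obtain the null distribution of the statistic. When all Hurst parameters exceed one half, it is a binomial mixture of chi-squared laws that depends only on the dimension and on the number of connected components of the graph. With location errors of unknown variance on a regular grid, the limit for one coordinate falls to $n^{1/4}$, and to $\frac12\log n$ in the classical case $H=1/2$. In that case, any nonzero correlation between two coordinates raises it to $\sqrt n$.

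## 1. Introduction

Speed and heading are among the main quantities sought from animal telemetry. A continuous-time model defines them only if its paths have a velocity. When that velocity relaxes much faster than locations are recorded, the data may carry no evidence that it exists.

In the model of Johnson et al. (2008), position is the integral of an Ornstein–Uhlenbeck velocity with damping $\beta$. Ramírez-González, Chacón-Montalván, Moraga and Sun (2026) drive several such velocities by correlated fractional Brownian motions (fBMs) and obtain the mifOU process. Their analysis of bat migration shows a recurring pattern. For six coordinate series, the AIC of the integrated model exceeds that of fBM by between 2.02 and 2.05. This is essentially the penalty for one parameter that has not improved the fit. The reported damping estimates for such series lie on a likelihood plateau or at the numerical bound.

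This pattern raises a question. How large can the damping be before it becomes indistinguishable from infinity, and does correlation between coordinates change the answer?

The passage to infinite damping is the Smoluchowski–Kramers limit, studied for fractional noise by Boufoussi and Tudor (2005). Convergence of paths does not decide whether the laws of a growing sample can be told apart. For Brownian noise, Noonan et al. (2019) observed that speed estimation fails once the sampling interval exceeds a few relaxation times. Likelihood theory for regular stationary fractional models is given by Dahlhaus (1989) and Cohen et al. (2013), and Cai et al. (2026) treat the different boundary $H=3/4$ of mixed models. Bibinger, Yu and Zhang (2025) show that correlated components with unequal Hurst parameters improve forecasts.

The description of boundary likelihood ratios by cones is due to Chernoff (1954); see also Self and Liang (1987), Andrews (2001) and Drton (2009). We use that idea, but those theorems do not apply directly. In the relaxation times $1/\beta_i$, the covariance is not differentiable at zero if some $H_i<1/2$. If all $H_i>1/2$, the information per observation becomes singular. To our knowledge, neither the detection boundary nor the null law has been determined for the fractional model, even in one dimension.

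In this article, we determine both. Strong damping leaves two leading traces in sampled positions. It acts as a measurement error of negative variance, and it delays each coordinate by its relaxation time. A delay is visible only relative to another, correlated coordinate. The competition between these traces produces the detection exponents and the limiting laws. The results concern the exact likelihood, with Hurst, scale and correlation parameters all estimated.

Section 2 states the results, Section 3 relates them to the bat analysis, and Section 4 concludes. Appendix A proves the covariance results and Appendix B the separation bounds. Appendix C proves Theorems 1–2, and Appendix D proves Theorem 3.

## 2. The mifOU process near infinite damping

### 2.1. Model definition and observation scheme

Let $Z=(Z_1,\dots,Z_p)$ be a centered Gaussian process on $\mathbb R$ with

$$
\mathbb E[Z_i(s)Z_j(t)]=\frac{\kappa_{ij}}2\left(|s|^{h_{ij}}+|t|^{h_{ij}}-|t-s|^{h_{ij}}\right),\qquad h_{ij}=H_i+H_j,
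$$

where $\kappa$ is symmetric. Put $g(h)=\Gamma(h+1)\sin(\pi h/2)$. We call $(H,\kappa)$ *admissible* if $H\in(0,1)^p$ and the matrix $(\kappa_{ij}g(h_{ij}))$ is positive definite. The process then exists (Amblard et al., 2013, Proposition 9).

For relaxation times $\tau_i>0$, define

$$
\mu_i(t)=\frac1{\tau_i}\int_0^t e^{-(t-s)/\tau_i}Z_i(s)\,ds .
$$

This is the mifOU process with zero initial position and velocity. In the original parameters, $\tau_i=1/\beta_i$ and $\kappa_{ij}=\rho_{ij}\sigma_i\sigma_j/(\beta_i\beta_j)$. For $\tau_i=0$ we set $\mu_i=Z_i$.

The data are $X=(\mu_i(t_k))_{i\le p,\,1\le k\le n}$. The deterministic times may depend on $n$ and satisfy, for a fixed $L$,

$$
t_0=0,\qquad t_k-t_{k-1}\ge1,\qquad t_n\le Ln. \tag{1}
$$

Irregular gaps and long outages are allowed. If the smallest permitted gap is $\Delta$, then $\beta_i$ should be read as $\beta_i\Delta$.

The parameter $\theta=(\eta,\tau)$ ranges over $\Theta=\mathcal K\times[0,\bar\tau]^p$, where $\mathcal K$ is a compact set of admissible pairs and $\bar\tau>0$. Write $P_\theta$ for the law of $X$ and $\ell_n$ for the log-likelihood. The likelihood-ratio statistic for the hypothesis $\tau=0$ is

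$$
\Lambda_n=2\Big\{\sup_{\Theta}\ell_n-\sup_{\mathcal K\times\{0\}}\ell_n\Big\}.
$$

### 2.2. Covariance properties under strong damping

Define

$$
Y_i(t)=\int_0^\infty e^{-s}Z_i(t-\tau_is)\,ds,\qquad\text{so that}\qquad \mu_i(t)=Y_i(t)-e^{-t/\tau_i}Y_i(0). \tag{2}
$$

The last term is zero if $\tau_i=0$. A *contrast* is a vector $u=(u_0,\dots,u_n)$ with zero sum. For a function $f$, write

$$
u(f)=\sum_ku_kf(t_k),\qquad \langle u,v\rangle_f=\sum_{k,l}u_kv_lf(t_k-t_l).
$$

Let $E_1,E_2$ be independent standard exponential variables. For $0<h<2$ and $a,b\ge0$, put

$$
V(t;h,a,b)=\mathbb E|t-aE_1+bE_2|^h,\qquad N_h(a,b)=\frac{a^{h+1}+b^{h+1}}{a+b},
$$

with $N_h(0,0)=0$. Note that $\frac12\max(a,b)^h\le N_h(a,b)\le\max(a,b)^h$.

**Proposition 1.** *For contrasts $u,v$,*

$$
\operatorname{cov}\{u(Y_i),v(Y_j)\}=-\tfrac12\kappa_{ij}\langle u,v\rangle_{V(\cdot\,;h_{ij},\tau_i,\tau_j)}.
$$

*At lag zero, $V(0;h,a,b)=\Gamma(h+1)N_h(a,b)$. For $t\ne0$, the function $V$ is infinitely differentiable in $(t,h,a,b)$ up to the boundary $ab=0$, and*

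$$
\begin{aligned}
V(t;h,a,b)&=|t|^h-h(a-b)\operatorname{sgn}(t)|t|^{h-1}+O(a^2+b^2),\\
V(t;h,a,a)&=|t|^h+h(h-1)a^2|t|^{h-2}+O(a^3),\\
V(t;1,a,a)&=|t|+ae^{-|t|/a}.
\end{aligned} \tag{3}
$$

The value at lag zero is the negative measurement error. The term in $a-b$ is the relative delay.

### 2.3. The detection boundary

Fix an interior point $\eta_0$ of $\mathcal K$ and put $\theta_0=(\eta_0,0)$. From now on, $H$ and $\kappa$ denote the entries of $\eta_0$, and primes mark the entries of a variable point $\eta$.

Write $i\sim j$ if $\kappa_{ij}\neq0$; in particular, $i\sim i$. The connected components of this graph are called *blocks*. Collect the two traces in the vector $z(\tau)=(\nu,\delta)$, where

$$
\nu_{ij}=N_{h_{ij}}(\tau_i,\tau_j)\quad(i\le j,\ i\sim j),\qquad \delta_{ij}=\tau_i-\tau_j\quad(i<j,\ i\sim j).
$$

Let $d(\tau)=|z(\tau)|$ be its Euclidean norm.

**Theorem 1.** *Assume (1). Let $\tau^{(n)}\to0$ and $\theta_n=(\eta_0,\tau^{(n)})$.*

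*(i) If $\sqrt n\,d(\tau^{(n)})$ is bounded, every sequence of tests whose size at $\theta_0$ tends to zero has power at $\theta_n$ tending to zero. If $\sqrt n\,d(\tau^{(n)})\to0$, the total variation distance between $P_{\theta_n}$ and $P_{\theta_0}$ tends to zero.*

*(ii) If $\sqrt n\,d(\tau^{(n)})\to\infty$, then $\Lambda_n\to\infty$ in $P_{\theta_n}$-probability.*

By Theorem 2 below, $\Lambda_n$ is tight under $\theta_0$. The likelihood ratio therefore attains the boundary without knowledge of the Hurst parameters or the graph.

For a block $S$, let $H_S=\min_{i\in S}H_i$. For $i\in S$, define

$$
a_i=\min\Big\{\max(1,2H_S),\ \min_{j\sim i}(H_i+H_j)\Big\}. \tag{4}
$$

**Corollary 1.** *Let $\beta_n\to\infty$. If $\beta_n/n^{1/(2a_i)}\to0$, then part (ii) of Theorem 1 applies to every sequence $\tau^{(n)}\to0$ with $\tau_i^{(n)}=1/\beta_n$. If this ratio is bounded away from zero, then part (i) applies to some such sequence.*

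For an isolated coordinate, the critical damping is of order $n^{1/(4H_i)}$. In a block with $H_S\ge1/2$, it is $n^{1/(4H_S)}$ for every member, including members linked to the roughest coordinate only through others. In a block with $H_S<1/2$, it is at least $\sqrt n$ for every member.

### 2.4. Likelihood-ratio inference

The null law is governed by the leading part $z^*(\tau)=(\nu^*,\delta^*)$ of $z(\tau)$, defined block by block. If $H_S>1/2$, put $\tau_S=\min_{i\in S}\tau_i$ and

$$
\nu^*_{ij}=\tau_S^{2H_S}\mathbf 1_{\{H_i=H_j=H_S\}},\qquad \delta^*_{ij}=\tau_i-\tau_j .
$$

If $H_S\le1/2$, put

$$
\nu^*_{ij}=N_{h_{ij}}\big(\tau_i\mathbf 1_{\{a_i=h_{ij}\}},\tau_j\mathbf 1_{\{a_j=h_{ij}\}}\big),\qquad \delta^*_{ij}=\tau_i\mathbf 1_{\{a_i=1\}}-\tau_j\mathbf 1_{\{a_j=1\}}.
$$

**Proposition 2.** *The set $\mathcal C=z^*([0,\infty)^p)$ is a product of closed cones $\mathcal C_S$ over the blocks. If $H_S>1/2$ or $|S|=1$, then $\mathcal C_S$ is a half-space in a linear space of dimension $|S|$. Moreover, $z^*(\tau)\to0$ if and only if $\tau\to0$, and for some $\gamma>0$,*

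$$
|z(\tau)-z^*(\tau)|=O\big(|z^*(\tau)|^{1+\gamma}\big)\qquad\text{as }\tau\to0.
$$

**Theorem 2.** *Assume (1), and let the data have law $P_{\theta_0}$.*

*(i) There are deterministic symmetric matrices $\mathcal I_n$, with eigenvalues in a fixed compact subset of $(0,\infty)$, and random vectors $\zeta_n\Rightarrow N(0,I)$ such that*

$$
\Lambda_n=\sup_{z\in\mathcal C}\big\{2\zeta_n^\intercal\mathcal I_n^{1/2}z-z^\intercal\mathcal I_nz\big\}+o_P(1). \tag{5}
$$

*Every maximum likelihood estimator satisfies $\widehat\tau_i=O_P(n^{-1/(2a_i)})$.*

*(ii) Suppose that there are $q$ blocks, and that every block with at least two coordinates has $H_S>1/2$. Then $\Lambda_n$ converges in law to the mixture*

$$
\sum_{j=0}^q\binom qj2^{-q}\,\chi^2_{p-j}. \tag{6}
$$

*(iii) A subsequential limit law of $\Lambda_n$ has an atom at zero if and only if every block with at least two coordinates has $H_S\le1/2$.*

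Here $\chi_0^2$ is the point mass at zero. The law (6) does not depend on the observation times or on the sizes of the nonzero correlations.

For two independent coordinates, (6) is $\frac14\chi_0^2+\frac12\chi_1^2+\frac14\chi_2^2$, the familiar law for the corner of a quadrant. For two correlated long-memory coordinates, it is $\frac12\chi_1^2+\frac12\chi_2^2$. In the second case, the difference $\tau_1-\tau_2$ is resolved on a much finer scale than the common relaxation time. This opens the quadrant into a half-plane. The fitted mifOU model then improves on a true fBM with probability tending to one.

**Remark 1.** If $p=2$, $\kappa_{12}\ne0$ and $H_1=H_2\le1/2$, the cone is not convex. Indeed, $z^*(1,0)+z^*(0,1)$ has $(\nu_{11},\nu_{22},\nu_{12})=(1,1,2)$, whereas $\nu_{11}=\nu_{22}=1$ forces $\nu_{12}=1$ on $\mathcal C$.

### 2.5. Detection under location error

Let $t_k=k$, and suppose that positions are measured from the first recorded location:

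$$
X_{ik}=\mu_i(k)+\varepsilon_{ik}-\varepsilon_{i0}.
$$

The errors $\varepsilon_{ik}\sim N(0,\omega_i)$ are independent of $Z$ and of each other, across both times and coordinates. The unknown vector $\omega$ ranges over a compact set with an interior point $\omega_0$. An unknown error variance can absorb the traces $\nu_{ii}$. Accordingly, define

$$
\widetilde d(\tau)=\sum_i\psi_i(\tau_i)+\sum_{i<j,\ i\sim j}\big\{N_{h_{ij}}(\tau_i,\tau_j)+|\tau_i-\tau_j|\big\},\qquad
\psi_i(y)=\begin{cases}y^2,&H_i\ne\frac12,\\ ye^{-1/y},&H_i=\frac12.\end{cases}
$$

**Theorem 3.** *Let $\tau^{(n)}\to0$. There are tests of $\tau=0$ whose size tends to zero uniformly in $(\eta,\omega)$, and whose power at $(\eta_0,\omega_0,\tau^{(n)})$ tends to one, if and only if $\sqrt n\,\widetilde d(\tau^{(n)})\to\infty$.*

Table 1 gives three special cases. The last relies on the independence of the errors across coordinates.

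*Table 1. Necessary and sufficient conditions for detection under location error.*

| Model | Condition |
|---|---|
| One coordinate, $H\ne1/2$ | $\beta=o(n^{1/4})$ |
| One coordinate, $H=1/2$ | $\frac12\log n-\log\log n-\beta\to\infty$ |
| Two correlated coordinates, $H_1=H_2=1/2$ | $\min(\beta_1,\beta_2)=o(\sqrt n)$ |

## 3. Implications for the bat migration trajectories

We use only the fits reported by Ramírez-González et al. (2026). Like their likelihood, our results treat each retained location as instantaneous. The records are short, so the following readings are asymptotic guides.

For one coordinate, the AIC of the integrated model minus that of fBM equals $2-\Lambda_n$ when the damping has no upper bound. If fBM is correct, Theorem 2 shows that the limit law of this difference has mass one half at 2. AIC then prefers the integrated model with limiting probability 0.079. The six reported differences just above 2 are consistent with this atom. By Corollary 1, they are also consistent with a finite damping of order $n^{1/(4H)}$ or larger.

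For Bats 3–4, the selected model has a correlated mifOU Longitude–Latitude block. Correlated fBM was not a candidate, so the selection mixes evidence for correlation with evidence for a velocity. The statistic $\Lambda_n$ isolates the latter. Both fitted Hurst parameters exceed one half, and (6) gives the 5% critical value 5.14. The quadrant law would give 4.23, and $\chi^2_2$ would give 5.99.

The full three-dimensional fit for Bat 3 has $H\approx(0.83,0.72,0.45)$ and three nonzero correlations. At these values, separate analyses of the coordinates have critical exponents 0.30, 0.35 and 0.55. By (4), the joint analysis has exponents 0.50, 0.50 and 0.55.

## 4. Conclusions

We determined when sampled locations distinguish a strongly damped mifOU process from its fractional Brownian limit. The answer depends on the Hurst parameters and on which correlations are nonzero. The likelihood ratio attains the boundary, and in the long-memory regime its null law depends only on the numbers of coordinates and blocks. We also found the detection boundary under location error on a regular grid. The null law under location error, and the effect of averaging locations within time cells, are not treated here.

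## Appendix A. Proofs of the covariance results

The constants $c,C,\gamma>0$ may change from line to line. They depend only on the parameter sets, the fixed null point and $L$. Throughout, $n$ is large. Operator and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$.

For a contrast $u$, put

$$
\widehat u(\lambda)=\sum_ku_ke^{\mathrm i\lambda t_k},\qquad \|u\|_H^2=\int|\widehat u(\lambda)|^2|\lambda|^{-1-2H}d\lambda .
$$

Since the times are at least one unit apart, Montgomery and Vaughan (1974, Corollary 2) give $\big|\int_I|\widehat u|^2-|I||u|^2\big|\le2\pi|u|^2$ for every bounded interval $I$. Hence, locally uniformly in $H\in(0,1)$,

$$
|u|^2\le C\|u\|_H^2,\qquad \int_{|\lambda|\ge1}|\widehat u|^2|\lambda|^{-1-2H}d\lambda\le C|u|^2. \tag{A.1}
$$

We also use the identity $|t|^h=\pi^{-1}g(h)\int(1-\cos\lambda t)|\lambda|^{-1-h}d\lambda$. For signed measures $m_i$ of mass zero with exponential tails, it gives

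$$
\operatorname{var}\sum_i\int Z_i\,dm_i=\sum_{i,j}\frac{\kappa'_{ij}g(h'_{ij})}{2\pi}\int\widehat m_i\overline{\widehat m_j}\,|\lambda|^{-1-h'_{ij}}d\lambda\asymp\sum_i\int|\widehat m_i|^2|\lambda|^{-1-2H_i'}d\lambda. \tag{A.2}
$$

By admissibility and compactness, the comparison is uniform over $\eta\in\mathcal K$.

**Proof of Proposition 1.** Terms depending on only one time argument vanish on contrasts. The covariance formula therefore follows from (2) and Fubini's theorem.

The variable $-aE_1+bE_2$ has density $e^{-y/b}/(a+b)$ for $y>0$ and $e^{y/a}/(a+b)$ for $y<0$. Integration gives $V(0)$ and the last line of (3). For the other two lines, apply Taylor's formula on the event $|{-aE_1}+bE_2|\le|t|/2$. The complementary event contributes an exponentially small amount.

To prove smoothness, let $\phi(\lambda)=\{(1+\mathrm ia\lambda)(1-\mathrm ib\lambda)\}^{-1}$. Choose a smooth even function $\chi$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Then $V=\pi^{-1}g(h)(Q-R)$, where

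$$
Q(t)=\int\operatorname{Re}\{1-\chi e^{\mathrm i\lambda t}\phi\}|\lambda|^{-1-h}d\lambda,\qquad R(t)=\int e^{\mathrm i\lambda t}(1-\chi)\phi\,|\lambda|^{-1-h}d\lambda .
$$

The real part in $Q$ is smooth, even in $\lambda$ and zero at $\lambda=0$. It and its derivatives in $(t,a,b)$ are thus $O(\lambda^2)$ near zero. So $Q$ is smooth in all variables, including at $t=0$.

Uniformly in $a,b\ge0$, we have $|\partial_\lambda^k\partial_a^j\partial_b^l\phi|\le C_{k,j,l}|\lambda|^{j+l-k}$. Repeated integration by parts shows that $R$ is smooth for $t\ne0$. Four integrations also show that $R$ and its derivatives of order at most two in $(h,a,b)$ are $O(t^{-4})$ for $|t|\ge1$. $\square$

We now linearize the covariance. Put

$$
F_{ij}(\theta)(t)=\kappa'_{ij}V(t;h'_{ij},\tau_i,\tau_j),\qquad x(\theta)=(\eta-\eta_0,z(\tau)).
$$

For an arbitrary vector $x=(\dot H,\dot\kappa,\nu,\delta)$ of the same format, and with $h=h_{ij}$, define

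$$
F_{ij}[x](t)=\begin{cases}\dot\kappa_{ij}|t|^h+\kappa_{ij}\big\{(\dot H_i+\dot H_j)|t|^h\log|t|-h\delta_{ij}\operatorname{sgn}(t)|t|^{h-1}\big\},&t\ne0,\\ \kappa_{ij}\Gamma(h+1)\nu_{ij},&t=0.\end{cases}
$$

Here $\nu$ is extended symmetrically and $\delta$ antisymmetrically, with zeros where $i\not\sim j$.

Since $\mu(0)=0$, linear functions of $X$ correspond to $p$-tuples of contrasts $(u^1,\dots,u^p)$. Let $\Sigma(\theta)$ be the covariance matrix of $X$, let $\Sigma_0=\Sigma(\theta_0)$, and put

$$
A(\theta)=\Sigma_0^{-1/2}\{\Sigma(\theta)-\Sigma_0\}\Sigma_0^{-1/2}.
$$

Let $B[x]$ be the symmetric matrix for which $\Sigma_0^{1/2}B[x]\Sigma_0^{1/2}$ represents the form $-\frac12\sum_{i,j}\langle u^i,v^j\rangle_{F_{ij}[x]}$.

**Lemma 1.** *We have $\|B[x]\|\le C|x|\log n$. If $x=x(\theta)$ is small and $|\eta-\eta_0|\le1/\log n$, then $A(\theta)=B[x]+A_1+A_2$, where*

$$
\|A_1\|\le C|x|^{1+\gamma}\log^2n,\qquad \operatorname{rank}A_2\le2p,\qquad \|A_2\|\le C|x|^\gamma .
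$$

*The logarithms can be omitted when the $\eta$-part of $x$ is zero. In addition, as $\theta\to\theta_0$,*

$$
F(\theta)-F(\theta_0)=F[x(\theta)]+O\big(|x(\theta)|^{1+\gamma}\big) \tag{A.3}
$$

*at $t=0$ and uniformly on compact sets of nonzero $t$.*

**Proof.** Let $V^\circ=V\mathbf 1_{\{t\ne0\}}$. Let $\partial$ be a derivative of order at most two in $(h,a,b)$, of order $s$ in $h$. We claim that, for $|h-h_{ij}|\le2/\log n$ and bounded $a,b$,

$$
|\langle u,v\rangle_{\partial V^\circ}|\le C(\log n)^s\|u\|_{H_i}\|v\|_{H_j}. \tag{A.4}
$$

Write $V^\circ=\pi^{-1}g(h)(Q-R^\circ)$, where $R^\circ(0)=Q(0)$ and $R^\circ=R$ elsewhere. The matrix $(\partial R^\circ(t_k-t_l))$ has bounded absolute row and column sums. Its contribution is at most $C|u||v|$, and (A.1) applies.

Next, $\langle u,v\rangle_Q=-\int\chi\phi\,\widehat u\overline{\widehat v}\,|\lambda|^{-1-h}d\lambda$, so

$$
|\langle u,v\rangle_{\partial Q}|\le C\int_{-1}^1|\widehat u||\widehat v|\,|\lambda|^{-1-h}\big(1+|\log|\lambda||\big)^sd\lambda .
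$$

Since $|\widehat u(\lambda)|\le Cn^{3/2}|\lambda||u|$, the range $|\lambda|<n^{-K}$ contributes at most $C|u||v|$ for a large fixed $K$. On the remaining range, $|\lambda|^{-h}\le e^{2K}|\lambda|^{-h_{ij}}$ and $|\log|\lambda||\le K\log n$. The Cauchy–Schwarz inequality proves (A.4).

By (A.2), the null variance of $\sum_iu^i(\mu_i)$ is comparable to $\sum_i\|u^i\|_{H_i}^2$. Thus (A.4) bounds operator norms after conjugation by $\Sigma_0^{-1/2}$. A kernel supported at zero is controlled by (A.1). This proves the bound on $B[x]$.

Apply Taylor's formula to $\kappa'_{ij}V^\circ$ in $(\eta,\tau)$. Because $\tau_i^{2H_i}\le|x|$ and $H_i<1$,

$$
|\eta-\eta_0|^2+|\tau|^2\le C|x|^{1+\gamma}.
$$

At lag zero, replacing $(\kappa'_{ij},h'_{ij})$ by $(\kappa_{ij},h_{ij})$ costs at most $C|\eta-\eta_0||\tau|^c\le C|x|^{1+\gamma}$. This proves (A.3). Together with (A.4), it gives the expansion $B[x]+A_1$ for the covariance of $Y$.

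Finally, (2) gives

$$
u(\mu_i)=u(Y_i)-u(e^{-\cdot/\tau_i})\,Y_i(0). \tag{A.5}
$$

Here $|u(e^{-\cdot/\tau_i})|\le C|u|$, and $Y_i(0)$ has standard deviation $O(\tau_i^{H_i'})$. The covariance forms of $\mu$ and $Y$ agree on a subspace of codimension at most $p$. Their normalized difference $A_2$ therefore has rank at most $2p$ and norm $O(|x|^\gamma)$. $\square$

**Proof of Proposition 2.** We work within one block $S$ and choose $i_*\in S$ with $H_{i_*}=H_S$. The function $N_h$ is homogeneous of degree $h$ and continuously differentiable away from the origin. It is therefore Hölder continuous on bounded sets.

*Case $H_S>1/2$.* The value $\tau_S$ and the differences $\tau_i-\tau_j$ can be prescribed independently. The differences range over a space of dimension $|S|-1$, so $\mathcal C_S$ is the stated half-space. By connectedness,

$$
|z^*|\asymp\epsilon:=\tau_S^{2H_S}+\max_{i\in S}(\tau_i-\tau_S).
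$$

For $\epsilon\le1$, the numbers $\tau_i\epsilon^{-1/(2H_S)}$ are at most 2. They differ from $\tau_S\epsilon^{-1/(2H_S)}$ by at most $\epsilon^{1-1/(2H_S)}$. Hence $\nu_{ij}=\tau_S^{2H_S}+O(\epsilon^{1+\gamma})$ if $h_{ij}=2H_S$, and $\nu_{ij}=O(\epsilon^{h_{ij}/(2H_S)})$ otherwise. This is the required approximation.

*Case $H_S\le1/2$.* Replacing each $\tau_i$ by $s^{1/a_i}\tau_i$ multiplies $z^*$ by $s$, so $\mathcal C_S$ is a cone. It is a half-line if $|S|=1$. We claim that

$$
|z^*|\asymp\epsilon:=\sum_{i\in S}\tau_i^{a_i}.
$$

The upper bound is immediate. If $a_i=h_{ij}$ for some $j\sim i$, then $\tau_i^{a_i}\le2\nu^*_{ij}$. This covers $i_*$ and every $i$ with $a_i<1$. If $a_i=1$, summing $\delta^*$ along a path from $i$ to $i_*$ gives $\tau_i-\tau_{i_*}\mathbf 1_{\{a_{i_*}=1\}}$. Thus $\tau_i\le C|z^*|$, and the claim follows.

Now take $\epsilon\le1$ and an entry of $z$ that is homogeneous of degree $h$, where $h=h_{ij}$ or $h=1$. Each of its arguments has $a_i\le h$ and $\tau_i\epsilon^{-1/h}\le\epsilon^{1/a_i-1/h}$. The arguments set to zero in $z^*$ are exactly those with $a_i<h$. By Hölder continuity, the entry changes by $O(\epsilon^{1+\gamma})$.

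In both cases, $|z^*|\asymp\epsilon$ shows that $z^*\to0$ exactly when $\tau\to0$. It also shows that the continuous map $z^*$ is proper, so its image is closed. $\square$

## Appendix B. Separation bounds

Let $\mathcal T$ be the set of infinite sequences $0=r_0<r_1<\cdots$ with gaps at least one and $r_j\le4Lj$. It is compact in the product topology. Let $D_k$ be the second divided difference at $r_k,r_{k+1},r_{k+2}$. For twice continuously differentiable $f$, we have $D_k(f)=\int M_kf''$, where $M_k\ge0$ is the hat function on $[r_k,r_{k+2}]$ with peak at $r_{k+1}$ and integral $1/2$.

For a matrix kernel $F$ and an integer $m$, define the finite array

$$
\Psi_r(F)=\big(\langle D_k,D_l\rangle_{F_{ij}}:\ 0\le k,l\le m,\ i,j\le p\big).
$$

**Lemma 2.** *There are $m$ and $c>0$ such that, for all $r\in\mathcal T$:*

*(a) $|\Psi_r(F[x])|\ge c|x|$ for all $x$;*

*(b) $|\Psi_r(F(\theta)-F(\theta_0))|\ge c|x(\theta)|$ for all $\theta\in\Theta$;*

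*(c) $|\Psi_r(F(\eta_0,\tau)-F(\eta,0))|\ge c\,d(\tau)$ for all $\eta\in\mathcal K$ and all small $\tau$.*

**Proof.** Call a kernel $f$ *invisible* on $r$ if $\langle D_k,D_l\rangle_f=0$ for all $k,l$. If $f$ is smooth on $(0,\infty)$ and $k\ge3$, then

$$
\langle D_k,D_0\rangle_f=\iint M_k(s)M_0(t)f^{(4)}(s-t)\,ds\,dt .
$$

Hence the fourth derivative of an invisible kernel has arbitrarily large zeros.

(a) Suppose that every $f=F_{ij}[x]$ is invisible on some $r$, and write $h=h_{ij}$. For $t>0$, the derivative $f^{(4)}$ has the form $t^{h-4}(c_1\log t+c_2+c_3/t)$. It must vanish identically, so $f$ is a polynomial on $(0,\infty)$. The coefficient of $t^h\log t$ is therefore zero. Taking $i=j$ gives $\dot H=0$.

If $h\ne1$, the coefficients of $t^h$ and $t^{h-1}$ also vanish. Then $\langle D_0,D_0\rangle_f=0$ gives $f(0)=0$.

If $h=1$, then $f$ is affine on each open half-line, with $f(0\pm)=\mp\kappa_{ij}\delta_{ij}$. The contrasts $D_0$ and $D_2$ share only the point $r_2$. Pairing them in both orders gives $f(0)=f(0+)=f(0-)$, so all three values are zero. What remains is $\dot\kappa_{ij}|t|$, and $\langle D_0,D_0\rangle_{|\cdot|}\neq0$ gives $\dot\kappa_{ij}=0$.

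Thus $x=0$. The open sets $\{(r,x):\Psi_r(F[x])\ne0\}$ increase with $m$ and cover the compact set $\mathcal T\times\{|x|=1\}$. One of them covers it, and continuity gives (a).

(b) Near $\theta_0$, the bound follows from (a) and (A.3), and it persists when $m$ is increased. Away from $\theta_0$, the same compactness argument applies once we show that invisibility of $F(\theta)-F(\theta_0)$ forces $\theta=\theta_0$.

Fix $i$, and put $h=2H'_i$ and $a=\tau_i$. Let $(h)_k$ denote the falling factorial. For $t>0$ we have $V(t;h,a,a)=t^hV(1;h,a/t,a/t)$. Smoothness and (3) therefore give

$$
V^{(4)}(t)=(h)_4\,t^{h-4}+(h)_6\,a^2t^{h-6}+O(t^{h-7}),\qquad t\to\infty .
$$

The function $\kappa'_{ii}V^{(4)}(t)-\kappa_{ii}(2H_i)_4t^{2H_i-4}$ has arbitrarily large zeros.

If $h\ne1$, then $(h)_4$ and $(h)_6$ are nonzero. This forces $H_i'=H_i$, $\kappa'_{ii}=\kappa_{ii}$ and $a=0$. If $h=1$, then $V^{(4)}(t)$ equals $a^{-3}e^{-t/a}$ for $a>0$ and zero for $a=0$. This forces $H_i=1/2$ and $a=0$.

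Hence $H'=H$ and $\tau=0$. The difference $F(\theta)-F(\theta_0)$ is then of the form $F[x]$, and (a) gives $\kappa'=\kappa$.

(c) By (A.3), $|\Psi_r(F(\eta_0,\tau)-F(\theta_0))|\le Cd(\tau)$. If $|\eta-\eta_0|$ exceeds a large constant times $d(\tau)$, use (b) and the triangle inequality. Otherwise, (a) and (A.3) give the lower bound $c\,d(\tau)-Cd(\tau)^{1+\gamma}$. $\square$

Now form the divided differences at the observation times. Let $D$ map $X$ to $(D_k(\mu_i):n/2\le k\le n-2,\ i\le p)$, and put $G(\theta)=D\Sigma(\theta)D^\intercal$.

**Lemma 3.** *Uniformly over $\Theta$, $\|G(\theta)\|\le C$. Moreover,*

$$
\|B[x]\|_F\ge c\sqrt n\,|x|,\qquad \|G(\theta)-G(\theta_0)\|_F\ge c\sqrt n\,|x(\theta)|, \tag{B.1}
$$

*and, for all $\eta\in\mathcal K$ and small $\tau$,*

$$
\|G(\eta_0,\tau)-G(\eta,0)\|_F\ge c\sqrt n\,d(\tau). \tag{B.2}
$$

**Proof.** For $u=\sum_kw_kD_k$ we have $|u|\le3|w|$. Also $\widehat u=-\lambda^2\widehat M$, where $M=\sum_kw_kM_k$ satisfies $\|M\|_{L^2}\le|w|$. Plancherel's identity on $|\lambda|\le1$ and (A.1) on $|\lambda|\ge1$ give $\|u\|_{H'_i}\le C|w|$. By (A.2), the matrix $\overline G(\theta)$ obtained with $Y$ in place of $\mu$ has bounded norm.

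Only times $t_k\ge n/2$ are involved. Therefore (A.5) and the rank bound give

$$
\|G(\theta)-\overline G(\theta)\|_F\le C\max_ie^{-n/(2\tau_i)}\le C|\tau|^2\le Cd(\tau). \tag{B.3}
$$

This proves the first assertion.

Call an index $k$ *bad* if $t_{k+j}-t_k>4Lj$ for some $j\ge1$. Starting from the left, cover the bad indices by disjoint intervals $[k,k+j)$ of this kind. Their total length is at most $t_n/(4L)\le n/4$. Thus at least $n/5$ indices in $[n/2,n-m-2]$ are not bad.

For each such index, the sequence $(t_{k+j}-t_k)_j$, continued with unit gaps, belongs to $\mathcal T$. Each pair of divided differences occurs in at most $m+1$ of the corresponding arrays. Summing the squared inequalities in Lemma 2(b) and (c) proves the bounds for $\overline G$, and (B.3) transfers them to $G$.

In the same way, Lemma 2(a) gives $\|D\Sigma_0^{1/2}B[x]\Sigma_0^{1/2}D^\intercal\|_F\ge c\sqrt n|x|$. Since $\|D\Sigma_0^{1/2}\|\le C$, the bound on $B[x]$ follows. $\square$

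## Appendix C. Proofs of the likelihood results

The first lemma uses the classical combination of Hellinger affinities and covering, as in Wong and Shen (1995).

**Lemma 4.** *There is a constant $K$ such that, with $P_\theta$-probability tending to one uniformly in $\theta\in\Theta$,*

$$
\ell_n(\theta')\le\ell_n(\theta)-\log n\quad\text{for all }\theta'\text{ with }\|G(\theta')-G(\theta)\|_F^2\ge K\log n .
$$

**Proof.** We first show that $\Sigma(\theta)\succeq cI$. By (A.5) and $Z_i(0)=0$, the variable $u(\mu_i)$ is the integral of $Z_i$ against a measure of mass zero with transform

$$
\widehat m(\lambda)=\frac{\widehat u(\lambda)+\mathrm i\tau_i\lambda\,u(e^{-\cdot/\tau_i})}{1+\mathrm i\tau_i\lambda}.
$$

Let $f(t)=\sum_{k\ge1}u_k\chi(4(t-t_k))$. Since $f$ vanishes near zero, Fourier inversion gives

$$
\frac1{2\pi}\int(1+\mathrm i\tau_i\lambda)\,\widehat m\,\overline{\widehat f}\,d\lambda=\sum_{k\ge1}u_k^2 .
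$$

The bumps are disjoint, so $\int(1+\lambda^6)|\widehat f|^2\le C\sum_{k\ge1}u_k^2$. The Cauchy–Schwarz inequality gives $\int|\widehat m|^2|\lambda|^{-1-2H'_i}\ge c\sum_{k\ge1}u_k^2$. Now (A.2) yields $\Sigma(\theta)\succeq cI$.

Each entry of $\Sigma(\theta)$ is the covariance function of $(Z_i,Z_j)$ averaged over the times $(t_k-\tau_iE_1)_+$ and $(t_l-\tau_jE_2)_+$. The entries are therefore $O(n^2)$ and Hölder in $\theta$, with a fixed exponent and a constant polynomial in $n$. It follows that, on the event $|X|^2\le n^5$,

$$
|\ell_n(\theta')-\ell_n(\theta'')|\le n^C|\theta'-\theta''|^c. \tag{C.1}
$$

Since $\|\Sigma(\theta)\|\le Cn^3$, this event has probability at least $1-e^{-n}$. Every subset of $\Theta$ thus has a deterministic net of at most $n^C$ points that approximates $\ell_n$ within $1/n$ on this event.

For covariance matrices $\Sigma,\Sigma'$, put $M=(\Sigma+\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{-1/2}$. Simultaneous diagonalization shows that the Hellinger affinity of the two Gaussian laws is

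$$
\det(I-M^2)^{1/4}\le e^{-\|M\|_F^2/4}.
$$

Since $\|G\|\le C$, we have $\|G(\theta)-G(\theta')\|_F\le C\|M\|_F$. Markov's inequality gives

$$
P_\theta\{\ell_n(\theta')\ge\ell_n(\theta)-2\log n\}\le n\exp\{-c\|G(\theta')-G(\theta)\|_F^2\}.
$$

For $K$ large, a union bound over a net of the set in the statement completes the proof. $\square$

Diagonalization also gives, when $\|A(\theta)\|\le1/2$,

$$
\int\Big(\frac{dP_\theta}{dP_{\theta_0}}\Big)^2dP_{\theta_0}=\det(I-A(\theta)^2)^{-1/2}\le e^{\|A(\theta)\|_F^2}. \tag{C.2}
$$

Put $\xi=\Sigma_0^{-1/2}X$ and $\mathcal U_n=\{\theta:|x(\theta)|\le n^{-1/2}\log^2n\}$. Define a symmetric matrix $J_n$ and a vector $W_n$ by

$$
x^\intercal J_nx=\tfrac12\|B[x]\|_F^2,\qquad x^\intercal J_n^{1/2}W_n=\tfrac12\big(\xi^\intercal B[x]\xi-\operatorname{tr}B[x]\big).
$$

By Lemmas 1 and 3, $cnI\preceq J_n\preceq Cn(\log n)^2I$.

**Lemma 5.** *Let $\theta_n\in\mathcal U_n$. Under $P_{\theta_n}$, we have $W_n-J_n^{1/2}x(\theta_n)\Rightarrow N(0,I)$ and, uniformly over $\theta\in\mathcal U_n$,*

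$$
2\{\ell_n(\theta)-\ell_n(\theta_0)\}=|W_n|^2-|W_n-J_n^{1/2}x(\theta)|^2+o_P(1). \tag{C.3}
$$

**Proof.** For $\theta\in\mathcal U_n$, write $A=A(\theta)$, $B=B[x(\theta)]$ and $T=I-(I+A)^{-1}$. Lemma 1 gives

$$
\|A\|\le n^{-c},\qquad\|A\|_F\le C\log^3n,\qquad \|A-B\|_F+\|T-B\|_F\le n^{-c}.
$$

The left side of (C.3) equals

$$
(\xi^\intercal T\xi-\operatorname{tr}T)+\{\operatorname{tr}T-\log\det(I+A)\}.
$$

The term in braces is $-\frac12\|A\|_F^2+O(\|A\|\|A\|_F^2)=-\frac12\|B\|_F^2+O(n^{-c})$.

For a standard Gaussian vector and $y\ge1$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies

$$
P\{|\xi^\intercal M\xi-\operatorname{tr}M|>y\|M\|_F\}\le2e^{-cy}.
$$

Apply it to $M=T-B$, with $y$ a small power of $n$, at every point of a polynomial net of $\mathcal U_n$. On $|X|^2\le n^5$, the quadratic expression in (C.3) satisfies a bound like (C.1), because $x(\theta)$ is Hölder. The remainder is therefore uniformly $O(n^{-c})$ outside an event of $P_{\theta_0}$-probability at most $e^{-n^c}$. By (C.2) and the Cauchy–Schwarz inequality, this event also has $P_{\theta_n}$-probability $o(1)$.

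For the first assertion, take a unit vector $e$ and put $B_e=B[J_n^{-1/2}e]$. Then $\|B_e\|_F^2=2$ and $\|B_e\|\le Cn^{-1/2}\log n$. Under $P_{\theta_n}$, the vector $\xi$ has covariance $I+A(\theta_n)$. Hence $e^\intercal W_n$ has mean

$$
\tfrac12\operatorname{tr}\{B_eA(\theta_n)\}=e^\intercal J_n^{1/2}x(\theta_n)+o(1)
$$

and variance $1+o(1)$. After centering, it is a weighted sum of independent centered $\chi_1^2$ variables whose largest weight tends to zero. Lyapunov's theorem and the Cramér–Wold device finish the proof. $\square$

**Proof of Theorem 1.** Write $d_n=d(\tau^{(n)})$.

(i) Lemma 1, without logarithms, gives $\|A(\theta_n)\|\to0$ and $\|A(\theta_n)\|_F\le C\sqrt n\,d_n+o(1)$. The second moment in (C.2) is therefore bounded in the first case and tends to one in the second. Both conclusions follow from the Cauchy–Schwarz inequality.

(ii) By passing to subsequences, it suffices to treat two cases. If $d_n>n^{-1/2}\log n$, then (B.2) and Lemma 4 give $\Lambda_n\ge2\log n$ with probability tending to one.

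If $d_n\le n^{-1/2}\log n$, then $\|G(\theta_n)-G(\theta_0)\|_F\le C\|A(\theta_n)\|_F\le C\log n$. By (B.1) and Lemma 4, with probability tending to one, all points outside $\mathcal U_n$ have log-likelihood at most $\ell_n(\theta_n)-\log n$.

For null points $\theta\in\mathcal U_n$, we have $|J_n^{1/2}\{x(\theta)-x(\theta_n)\}|\ge c\sqrt n\,d_n\to\infty$, while $W_n-J_n^{1/2}x(\theta_n)$ is tight. By (C.3), $\ell_n(\theta_n)-\ell_n(\theta)\to\infty$ in probability, uniformly over these points. $\square$

**Proof of Corollary 1.** The two expressions for $\epsilon$ in the proof of Proposition 2 give, for small $\tau$,

$$
d(\tau)\ge c\,\tau_i^{a_i}. \tag{C.4}
$$

This order is attained. If $H_S>1/2$, take $\tau$ constant on $S$ and zero elsewhere. If $H_S\le1/2$, take $\tau$ zero outside coordinate $i$. Now apply Theorem 1. $\square$

**Proof of Theorem 2.** (i) By (B.1) and Lemma 4, with probability tending to one, both suprema in $\Lambda_n$ are attained only in $\mathcal U_n$. Comparison with $\theta_0$ in (C.3) shows that every maximizer satisfies $|J_n^{1/2}x|\le2|W_n|+o_P(1)$. Hence $x=O_P(n^{-1/2})$, and (C.4) gives the rate for $\widehat\tau_i$.

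Let $\mathcal N$ be the space of vectors $x$ with zero $z$-part, and regard $\mathcal C$ as a set of vectors with zero $\eta$-part. The minimizers of $|W_n-J_n^{1/2}x|$ over $\mathcal N$ and over $\mathcal N+\mathcal C$ are also $O_P(n^{-1/2})$.

Recall that $\eta_0$ is interior. By Proposition 2, a point of this size in either $x(\Theta)$ or $\mathcal N+\mathcal C$ lies within $O_P(n^{-(1+\gamma)/2})$ of the other set. After multiplication by $J_n^{1/2}$, this error is $o_P(1)$. Thus

$$
\Lambda_n=\inf_{x\in\mathcal N}|W_n-J_n^{1/2}x|^2-\inf_{x\in\mathcal N+\mathcal C}|W_n-J_n^{1/2}x|^2+o_P(1).
$$

Let $\Pi_n$ project orthogonally onto the complement of $J_n^{1/2}\mathcal N$. Write the polar decomposition

$$
\Pi_nJ_n^{1/2}(0,z)=\sqrt n\,O_n\mathcal I_n^{1/2}z,
$$

where $O_n$ has orthonormal columns. The lower bound on $\mathcal I_n$ follows from $J_n\succeq cnI$. The upper bound follows from $\|B[(0,z)]\|\le C|z|$. The vector $\zeta_n=O_n^\intercal W_n$ is asymptotically standard normal, since the $O_n$ range over a compact set. Expanding the squares and using that $\mathcal C$ is a cone gives (5).

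(ii) The matrix $\Sigma_0$ is block diagonal over the blocks $S$. A coordinate of $x$ attached to $S$ gives a matrix $B$ supported in the corresponding diagonal block. A coordinate $\dot\kappa_{ij}$ joining two blocks gives a matrix supported off the diagonal blocks. Consequently $J_n$ and $\mathcal I_n$ are block diagonal.

Along any subsequence on which $\mathcal I_n$ converges, (5) therefore converges in law to a sum of independent terms, one for each block. Each term is nonnegative. Under the hypothesis of (ii), Proposition 2 shows that the term for $S$ is the squared length of the projection of a standard normal vector onto a half-space of dimension $|S|$. Its law is $\frac12\chi^2_{|S|-1}+\frac12\chi^2_{|S|}$. Convolution over the $q$ blocks gives (6), whatever the subsequence.

(iii) A block with $|S|\ge2$ and $H_S>1/2$ contributes the term just described, which is almost surely positive. Suppose that there is no such block. We construct a linear functional that is positive on $\mathcal C\setminus\{0\}$.

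On a singleton block, use $\nu_{ii}$. On any other block, sum $\delta$ along a fixed path from each $i\in S$ to $i_*$, add these sums, and add $(p+1)\sum\nu_{ij}$. Since $\tau_{i_*}\mathbf 1_{\{a_{i_*}=1\}}\le\nu^*_{i_*i_*}$, the value at $z^*(\tau)$ is at least

$$
\sum_{i\in S}\tau_i\mathbf 1_{\{a_i=1\}}+\sum\nu^*_{ij}.
$$

This is positive unless $\tau$ vanishes on $S$. Add the functionals over the blocks.

Because $\mathcal C$ is a closed cone, all nearby functionals are also positive on $\mathcal C\setminus\{0\}$. The limiting supremum in (5) is thus zero on a nonempty open set of values of $\zeta$, and this set has positive probability. $\square$

## Appendix D. Location error

**Proof of Theorem 3.** On contrasts, the errors subtract $2\omega_i$ from $F_{ii}(0)$ and change nothing else. Write $F(\eta,\omega,\tau)$ for the resulting kernel, and put $\tau=\tau^{(n)}$. Define $\omega^*$ by

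$$
\omega_i^*=\omega_{0,i}-\tfrac12\kappa_{ii}\Gamma(2H_i+1)\tau_i^{2H_i}.
$$

Then $\omega^*\to\omega_0$, and the diagonal entries of $F(\eta_0,\omega_0,\tau)$ and $F(\eta_0,\omega^*,0)$ agree at lag zero.

*Necessity.* Consider the difference of these two kernels, as a form relative to $\Sigma_0$. By (3) and (A.4), its $i$th diagonal entry has norm $O(\tau_i^2)$. If $H_i=1/2$, that entry is $\kappa_{ii}\tau_ie^{-|t|/\tau_i}\mathbf 1_{\{t\ne0\}}$. Row sums and (A.1) then improve the bound to $O(\tau_ie^{-1/\tau_i})$. An off-diagonal entry is zero unless $i\sim j$, in which case its norm is $O(N_{h_{ij}}(\tau_i,\tau_j)+|\tau_i-\tau_j|)$.

The total is $O(\widetilde d(\tau))$. The correction (A.5) has bounded rank and norm $o(1)$. The null covariance at $(\eta_0,\omega^*,0)$ dominates $\Sigma_0$, so these bounds also hold relative to it.

Along any subsequence on which $\sqrt n\,\widetilde d(\tau)$ is bounded, the analogue of (C.2) bounds the second moment of the likelihood ratio against this null point. A test with uniformly vanishing size has vanishing power along that subsequence.

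*Sufficiency.* Enlarge the family $F[x]$ by adding $\kappa_{ii}b_i\varphi_i$ to its $i$th diagonal entry. Here $b_i$ is a new coordinate of $x$ and, with $h=2H_i$,

$$
\varphi_i(t)=h(h-1)|t|^{h-2}\mathbf 1_{\{t\ne0\}}\quad(h\neq1),\qquad \varphi_i(t)=\mathbf 1_{\{|t|=1\}}\quad(h=1).
$$

Lemma 2(a) remains true for $r_k=k$. If $h\neq1$, the function $t^{h-2}$ is one more independent nonpolynomial power, and the proof is unchanged. If $h=1$, large lags first remove the logarithmic term. On the positive integers the kernel is then affine except at $t=1$. Pairing $D_3$ with $D_0$ gives $b_i=0$, and the earlier proof resumes.

The null map $(\eta,\omega)\mapsto\Psi_r(F(\eta,\omega,0))$ is smooth, with injective differential at $(\eta_0,\omega_0)$. If $F(\eta,\omega,0)-F(\eta_0,\omega_0,0)$ is invisible, large lags give $H'=H$ as in Lemma 2(b). Lemma 2(a) then gives $\kappa'=\kappa$ and $\omega=\omega_0$. By the same compactness argument, for $m$ large the null map takes its value at $(\eta_0,\omega_0)$ only at that point.

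Let $(\eta,\omega)$ minimize $|\Psi_r(F(\eta_0,\omega_0,\tau)-F(\eta,\omega,0))|$. By the preceding paragraph, it converges to $(\eta_0,\omega_0)$. At the finitely many lags involved, (3) and continuous differentiability give

$$
\begin{aligned}
F(\eta_0,\omega_0,\tau)-F(\eta_0,\omega^*,0)&=F[x_1]+o(|x_1|),\\
F(\eta,\omega,0)-F(\eta_0,\omega^*,0)&=F[x_2]+o(|x_2|).
\end{aligned}
$$

The vector $x_1$ consists of $b_i=\psi_i(\tau_i)$ and the entries $\nu_{ij},\delta_{ij}$ of $z(\tau)$ with $i<j$. Thus $|x_1|\asymp\widetilde d(\tau)$. The vector $x_2$ involves only $\dot H$, $\dot\kappa$ and the $\nu_{ii}$. These sets of coordinates are disjoint, so the enlarged Lemma 2(a) shows that the minimum is at least $c\,\widetilde d(\tau)$.

Up to the factor $-2$, the entries of $\Psi_r(F)$ are stationary auto- and cross-covariances of second divided differences. Estimate them by sample averages over $k\ge n/2$. The bias is exponentially small by (B.3). The covariance matrix of the noisy differences has bounded norm by Lemma 3, so these Gaussian quadratic forms have variance $O(1/n)$, uniformly in all parameters.

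Reject when the estimated array is farther than $c\,\widetilde d(\tau)/2$ from the set of null arrays. By Chebyshev's inequality, both error probabilities are $O\{1/(n\widetilde d(\tau)^2)\}$, which tends to zero. $\square$
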